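\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{On the convergence rate of parallel PSS methods for linear systems with a subordinate skew-Hermitian part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel PSS method of Zhang, Luo and Zhu averages $m$ positive-definite and skew-Hermitian splitting steps, each with its own shift. We ask how much the $m$ processors can gain over one. Let $H\succ0$ and $S$ be the Hermitian and skew-Hermitian parts of the matrix, and let $\kappa$ be the condition number of $H$. We assume that $S^*S\preceq\nu\lambda_{\min}(H)H$ with $\nu$ fixed, as for a convection-diffusion problem under mesh refinement, but not that $H$ and $S$ commute. For the splitting $H+S$: i) We give shifts and weights for which the spectral radius $\rho$ satisfies $1/(1-\rho)=O(\kappa^{1/(3\cdot2^{m-1}-1)}+\log\log\kappa)$; relaxation lowers the exponent to $1/(3(2^m-1))$. ii) We prove that both orders are optimal in the worst case, over all positive shifts and nonnegative scalar weights. iii) We show that for unrestricted $m$ the optimal worst-case spectral radius is $1-(2+o(1))/\log_2\log_2\kappa$, for every fixed $\nu\ge1$.
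\end{abstract}

\section{Introduction}
We are concerned with the linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb{C}^{n\times n},\quad b,x\in\mathbb{C}^n,
\end{equation}
in which $A$ is \emph{positive definite}, meaning that $H=(A+A^*)/2$ is Hermitian positive definite. We put $S=(A-A^*)/2$, and $\kappa\ge4$ denotes an upper bound for $\lambda_{\max}(H)/\lambda_{\min}(H)$.

The HSS method of Bai, Golub and Ng \cite{BGN} solves (\ref{sys}) by alternating between shifted systems with $H$ and with $S$. The PSS method \cite{BGLY} allows any \emph{PS splitting} $A=P_k+S_k$, that is, any splitting with $S_k$ skew-Hermitian. Zhang, Luo and Zhu \cite{ZLZ} combined it with the multisplitting technique of O'Leary and White \cite{OW}. With scalar weights, the case they analyze, their method is the following.

\begin{algorithm}[Parallel PSS method]\label{alg}
Choose PS splittings $A=P_k+S_k$, shifts $\alpha_k>0$ and weights $\beta_k\ge0$, $1\le k\le m$, with $\sum_k\beta_k=1$. Choose also $\omega>0$ and $x^{(0)}$. For $i=0,1,2,\ldots$:
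\begin{itemize}
\item Processor $k$ solves
\[
(\alpha_kI+P_k)z_k=(\alpha_kI-S_k)x^{(i)}+b,\qquad
(\alpha_kI+S_k)y_k=(\alpha_kI-P_k)z_k+b.
\]
\item Set $x^{(i+1)}=(1-\omega)x^{(i)}+\omega\sum_k\beta_ky_k$.
\end{itemize}
\end{algorithm}

The basic method has $\omega=1$, and other values give the relaxed method. If $S_k=S$ for all $k$, we speak of the \emph{parallel HSS method}. The iteration matrix is
\begin{equation}\label{T}
T_\omega=I-2\omega D,\quad D=\sum_{k=1}^m\beta_kD_k,\quad
D_k=\alpha_k(\alpha_kI+S_k)^{-1}(\alpha_kI+P_k)^{-1}A.
\end{equation}
We measure its speed by $1/(1-\rho(T_\omega))$, which governs the asymptotic number of iterations per digit.

The closest earlier results on the speed of such iterations are these.
\begin{itemize}
\item With one well-chosen shift, HSS needs $O(\kappa^{1/2})$ iterations \cite{BGN}. Its relaxed form appears in \cite{BG}, and $\omega=1/2$ is the Douglas--Rachford scheme \cite{DR}. See \cite{MS} for a recent convergence theory with one shift.
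\item In the ADI method, shifts are used in succession and each treats one band of the spectrum \cite{PR,Wa}. For commuting matrices, a cycle of $m$ shifts leads to $O(m\kappa^{1/(2m)})$ steps, and the best cycle length to order $\log\kappa$. Widlund \cite{W66} proved rapid convergence for certain noncommuting elliptic difference operators.
\item One can also change the iteration, by dropping the shift in the Hermitian half-step \cite{GH}, by preconditioning it \cite{BGST}, or by using $H$ as the preconditioner of a Krylov method \cite{W78}. The last two approaches can be mesh independent for convection-diffusion problems. We do not claim that Algorithm \ref{alg} outperforms them.
\end{itemize}

In \cite{ZLZ}, each $\alpha_k$ is tuned for its own splitting in isolation. For parallel HSS this gives every processor the same shift, so that nothing is gained. It seems not to have been asked \emph{how fast the method becomes when the shifts and weights are chosen jointly}. We answer this question under the following hypothesis.

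\begin{definition}
Let $\nu\ge1$. A skew-Hermitian matrix $W$ is \emph{$\nu$-subordinate} (to $H$) if $W^*W\preceq\nu\,\lambda_{\min}(H)\,H$.
\end{definition}

For an example, take $-\nabla\cdot(a\nabla u)+\mathbf{c}\cdot\nabla u$ on a bounded domain with zero Dirichlet data, bounded coefficients, $a\ge a_0>0$ and $\nabla\cdot\mathbf{c}=0$. Write any conforming Galerkin discretization in an $L^2$-orthonormal basis, which amounts to shifting by the mass matrix. The Cauchy--Schwarz inequality gives $S^*S\preceq a_0^{-1}\|\mathbf{c}\|_\infty^2H$, and $\lambda_{\min}(H)\ge a_0/C_P^2$, where $C_P$ is the Poincar\'e constant. So $S$ is $\nu$-subordinate on every mesh, with $\nu=\max\{1,(C_P\|\mathbf{c}\|_\infty/a_0)^2\}$.

Put
\[
\theta_m=\frac1{3\cdot2^{m-1}-1},\qquad \tilde\theta_m=\frac1{3(2^m-1)},\qquad \LL=\log_2\log_2\kappa .
\]
We prove that, in the worst case over matrices with $\nu$-subordinate $S$ and fixed $\nu$, the optimally tuned parallel HSS method has $1/(1-\rho)$ of exact order $\kappa^{\theta_m}+\LL$, uniformly in $m$. With relaxation the order is $\kappa^{\tilde\theta_m}+\LL$. The first cases are:
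\[
\begin{array}{l|cccc|c}
 & m=1&m=2&m=3&m=4&m\ge\LL\\ \hline
\omega=1&\kappa^{1/2}&\kappa^{1/5}&\kappa^{1/11}&\kappa^{1/23}&\log\log\kappa\\
\text{best }\omega&\kappa^{1/3}&\kappa^{1/9}&\kappa^{1/21}&\kappa^{1/45}&\log\log\kappa
\end{array}
\]
Thus each additional processor more than halves the exponent. For unrestricted $m$ we also find the asymptotic constant, which does not depend on $\nu$.

The mechanism can be seen on a common eigenvector, with $H=h$ and $S=\iu s$, $|s|\le\sqrt h$. An HSS step multiplies it by
\[
\frac{\alpha-h}{\alpha+h}\cdot\frac{\alpha-\iu s}{\alpha+\iu s}.
\]
This factor is small only for $h\approx\alpha$, but it is close to $-1$ on the much wider band $\alpha\ll h\ll\alpha^2$. A change of sign is useless in a product of steps, whereas in an average it produces cancellation. The shifts can therefore grow by repeated squaring. Most of our work goes into proving this without common eigenvectors.

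Section 2 fixes the notation and analyzes a single PSS step. Section 3 proves the upper bounds. Section 4 proves that they are optimal and that subordination cannot be replaced by a sector condition. Section 5 concludes the paper.

\section{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X\preceq Y$ if $Y-X$ is Hermitian positive semidefinite. The spectral projectors of $H$ for the intervals $(a,t]$, $(0,t]$ and $(a,\infty)$ are $\Pi_{(a,t]}$, $\Pi_{\le t}$ and $\Pi_{>a}$. We need one known result, and only for $m=1$.

\begin{theorem}[see \cite{BGN}]\label{bgn}
For the HSS method with $m=1$ and $\alpha_1=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, one has $\rho(T_1)\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{theorem}

\begin{remark}
For $m\ge2$, convergence itself has to be proved. Theorem 4.2 of \cite{ZLZ} asserts it for all shifts, but its proof treats each PSS step as a Euclidean contraction, which it need not be. Indeed, let $S=\operatorname{diag}(0,\iu t)$, and let $H$ have the eigenvectors $(1,1)^T$ and $(1,-1)^T$ with eigenvalues $1/t$ and $t$. With $X=\operatorname{diag}(1,\iu t)$, the HSS steps satisfy
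\[
X(I-2D_k)X^{-1}\longrightarrow\begin{bmatrix}0&-1/\alpha_k\\ \alpha_k&0\end{bmatrix}\qquad(t\to\infty).
\]
For the shifts $1$ and $4$ with equal weights, $\rho(T_1)\to5/4$. We therefore do not use that theorem.
\end{remark}

Multiplying $A$, the $S_k$ and the $\alpha_k$ by one positive number does not change $T_\omega$. In the rest of this section and in Section 3, all $S_k$ are $\nu$-subordinate, and we scale so that $\nu\lambda_{\min}(H)=1$. Then
\begin{equation}\label{norm}
\nu^{-1}I\preceq H\preceq\kappa I,\qquad \|S_ku\|\le\|H^{1/2}u\|\quad(u\in\mathbb{C}^n).
\end{equation}
For the unscaled system, the shifts given below are to be multiplied by $\nu\lambda_{\min}(H)$.

With a vector $x$ we associate
\begin{gather*}
z_k=(\alpha_kI+P_k)^{-1}(\alpha_kI-S_k)x,\qquad d_k=D_kx,\qquad v_k=S_kd_k/\alpha_k,\\
p_k=\|H^{1/2}z_k\|/\sqrt{\alpha_k},\qquad q_k=p_k^2+\|d_k\|^2,\qquad e_k=p_k^2+\|d_k-Dx\|^2 .
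\end{gather*}
Note that $\re v_k^*d_k=0$, because $S_k$ is skew-Hermitian.

\begin{lemma}\label{step}
Assume {\rm(\ref{norm})}. For all $x$ and all $a,t>0$,
\begin{gather}
x=z_k+d_k+v_k,\qquad \alpha_kd_k=P_kz_k+S_k(x-d_k)=Az_k+S_kv_k,\label{id}\\
\|\Pi_{>a}z_k\|\le\sqrt{\alpha_k/a}\;p_k,\qquad \|\Pi_{\le t}v_k\|\le\sqrt t\,\|d_k\|/\alpha_k,\label{band}\\
\re x^*d_k-\|d_k\|^2\ge\tfrac12p_k^2-\frac{\|v_k\|^2}{2\alpha_k}.\label{en1}
\end{gather}
If $\alpha_k\ge K\ge1$, then also
\begin{equation}\label{en2}
\re x^*d_k-\|d_k\|^2\ge\tfrac12p_k^2-\frac2{\alpha_k}\bigl(q_k+\|\Pi_{>K}x\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $b=0$ the two half-steps read
\[
(\alpha_kI+P_k)z_k=(\alpha_kI-S_k)x,\qquad(\alpha_kI-P_k)z_k=(\alpha_kI+S_k)(x-2d_k).
\]
Their sum and difference give (\ref{id}). The first bound in (\ref{band}) follows from the definition of $p_k$. The second follows from $\|\Pi_{\le t}S_k\|=\|S_k\Pi_{\le t}\|\le\sqrt t$. By (\ref{id}) and (\ref{norm}),
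\[
\re x^*d_k-\|d_k\|^2=\re z_k^*d_k=p_k^2+\frac{\re z_k^*S_kv_k}{\alpha_k}\ge p_k^2-\frac{p_k\|v_k\|}{\sqrt{\alpha_k}},
\]
which implies (\ref{en1}). Finally, for $\alpha_k\ge K\ge1$, (\ref{id}) and (\ref{band}) give
\[
\|\Pi_{\le\alpha_k}v_k\|\le\|d_k\|,\qquad \|\Pi_{>\alpha_k}v_k\|\le\|\Pi_{>K}x\|+p_k+\|d_k\|.
\]
Hence $\|v_k\|^2\le4(q_k+\|\Pi_{>K}x\|^2)$, and (\ref{en2}) follows from (\ref{en1}).
\end{proof}

\section{Convergence rate of the parallel PSS method}
Given $K\ge64$ and $r_1,\ldots,r_m\ge1$, we define shifts and weights by
\begin{equation}\label{ladder}
t_0=K,\qquad \alpha_k=r_kt_{k-1},\qquad t_k=r_k\alpha_k^2,\qquad \beta_k=\frac{r_k}N,\qquad N=\sum_{k=1}^mr_k .
\end{equation}
Processor $k$ will be responsible for the band $(t_{k-1},t_k]$ of the spectrum of $H$. Since $t_k=r_k^3t_{k-1}^2\ge Kt_{k-1}$, we have
\begin{equation}\label{sum}
\sum_{k=1}^m\frac{r_k}{\alpha_k}=\sum_{k=1}^m\frac1{t_{k-1}}\le\frac1{K-1}.
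\end{equation}
Moreover, induction on $j$ shows that for $r\ge1$,
\begin{equation}\label{growth}
r_k=1+2^{-k}r\ \ (1\le k\le j)\quad\Longrightarrow\quad t_j\ge2^{3j+6}\,r^{3(2^j-1)}.
\end{equation}
We shall use the two positive semidefinite quadratic forms
\[
Q(x)=\sum_k\beta_kq_k,\qquad E(x)=\sum_k\beta_ke_k=Q(x)-\|Dx\|^2 .
\]
The form $E$ contains the variance $\sum_k\beta_k\|d_k-Dx\|^2$ of the corrections. A nonnegative term of this kind already occurs in the convergence proofs of \cite{OW} and \cite[Theorem 3.1]{ZLZ}. Here we need its size as well as its sign.

\begin{lemma}\label{key}
Assume {\rm(\ref{norm})} and {\rm(\ref{ladder})}. Then for all $x$,
\begin{gather}
\|\Pi_{(K,t_m]}x\|^2\le5N\,Q(x),\qquad\|\Pi_{\le t_m}x\|^2\le(K+4)\nu N\,Q(x),\label{cover}\\
\re x^*Dx-\|Dx\|^2\ge\frac7{16}E(x)-\frac{2\bigl(2\|Dx\|^2+\|\Pi_{>K}x\|^2\bigr)}{(K-1)N}.\label{energy}
\end{gather}
\end{lemma}

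\begin{proof}
By (\ref{id}) and (\ref{band}),
\[
\|\Pi_{(t_{k-1},t_k]}x\|\le\sqrt{r_k}\,p_k+(1+\sqrt{r_k})\|d_k\|\le\sqrt{5r_kq_k}.
\]
For $k=1$ we may use $\|z_1\|\le\sqrt{\nu Kr_1}\,p_1$ instead, and get $\|\Pi_{\le t_1}x\|^2\le(\nu K+4)r_1q_1$. The bands are mutually orthogonal, so summation proves (\ref{cover}).

Next add $\|d_k-Dx\|^2$ to both sides of (\ref{en2}), and use $q_k\le2e_k+2\|Dx\|^2$ and $\alpha_k\ge64$. This gives
\[
\re x^*d_k-\|d_k\|^2+\|d_k-Dx\|^2\ge\frac7{16}e_k-\frac2{\alpha_k}\bigl(2\|Dx\|^2+\|\Pi_{>K}x\|^2\bigr).
\]
Multiplying by $\beta_k$, summing and using (\ref{sum}), we obtain (\ref{energy}).
\end{proof}

We begin with the relaxed method. It needs no hypothesis on $S$ itself.

\begin{theorem}\label{relaxed}
Let $A$ be positive definite, and let $A=P_k+S_k$, $1\le k\le m$, be PS splittings with all $S_k$ $\nu$-subordinate. Put $r=\kappa^{\tilde\theta_m}$, and use {\rm(\ref{ladder})} with $K=64$ and $r_k=1+2^{-k}r$. Then
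\[
\|T_{1/2}\|\le1-\frac1{272\,\nu\,(\kappa^{\tilde\theta_m}+m)} .
\]
\end{theorem}

\begin{proof}
We have $N\le r+m$. Also $t_m\ge\kappa$ by (\ref{growth}), so that $\Pi_{\le t_m}=I$. Lemma \ref{key} yields
\begin{align*}
\|x\|^2-\|T_{1/2}x\|^2&=\|Dx\|^2+2\bigl(\re x^*Dx-\|Dx\|^2\bigr)\\
&\ge\tfrac{55}{63}\|Dx\|^2+\tfrac78E(x)-\tfrac{20}{63}Q(x)\ \ge\ \tfrac12Q(x)\ \ge\ \frac{\|x\|^2}{136\,\nu N}.
\end{align*}
Taking square roots completes the proof.
\end{proof}

For $\omega=1$ the gain $\|Dx\|^2$ is absent from this computation. We recover what is needed from the largest shift, by looking at two consecutive iterations.

\begin{theorem}\label{plain}
Let $A$ be positive definite and $m\ge2$. Let $A=P_k+S_k$, $1\le k\le m$, be PS splittings, and suppose that $S$ and all $S_k$ are $\nu$-subordinate. Put $r=\kappa^{\theta_m}$, and use {\rm(\ref{ladder})} with $K=2^{14}$, $r_k=1+2^{-k}r$ for $k<m$, and $r_m=r+m$. Then, with an absolute constant $C$,
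\[
\rho(T_1)\le\|T_1^2\|^{1/2}\le1-\frac1{C\,\nu\,(\kappa^{\theta_m}+m)} .
\]
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_m$. We have $N\le2r_m$, so $\beta_m\ge1/2$ and $e_m\le2E(x)$ for every $x$. By (\ref{growth}) with $j=m-1\ge1$,
\[
r_m\alpha=r_m^2t_{m-1}\ge\kappa,\qquad \alpha=r_mt_{m-1}\ge r_m^2 .
\]
In particular $t_m\ge\kappa$, and $\|S_m\|/\alpha\le\sqrt\kappa/\alpha\le r_m^{-1/2}$.

1) \emph{The last processor.} Since $P_m$ is positive definite, $\|(\alpha I+P_m)u\|^2\ge\alpha^2\|u\|^2+\|P_mu\|^2$ for all $u$. Hence
\[
\|D_m\|\le\|(\alpha I+P_m)^{-1}(P_m+S_m)\|\le2 .
\]
By (\ref{id}), $(\alpha^2I+S_m^*S_m)d_m=\alpha Az_m$. Also $\|Az_m\|\le(\sqrt\kappa+1)\|H^{1/2}z_m\|$, because $S$ is subordinate. Therefore
\[
\|d_m\|\le2\sqrt{\kappa/\alpha}\;p_m\le2\sqrt{r_m}\,p_m,\qquad\|v_m\|\le2p_m .
\]
The first of these bounds gives
\begin{equation}\label{Dx}
\|Dx\|^2\le\bigl(2\sqrt{r_m}\,p_m+\|d_m-Dx\|\bigr)^2\le(4r_m+1)e_m\le10N\,E(x).
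\end{equation}
The vector $f=(\alpha I+P_m)^{-1}Az_m$ satisfies
\[
\alpha\|f\|^2+\|H^{1/2}f\|^2=\re f^*Az_m\le\bigl(\|H^{1/2}f\|+\|f\|\bigr)\|H^{1/2}z_m\|.
\]
As $\alpha\ge1$, it follows that $\|D_mz_m\|\le\|f\|\le\sqrt2\,p_m$. Since $(I-D_m)x=z_m+v_m$, we conclude that
\begin{equation}\label{proj}
\|D_m(I-D_m)x\|\le6p_m .
\end{equation}

2) \emph{The midpoint of two iterates.} Let $y=T_1x$, $w=(x+y)/2=x-Dx$ and $F=E(x)+E(y)$. By convexity, $E(w)\le F/2$. We have the identity
\[
Dw=(D-D_m)w+D_m(D_m-D)x+D_m(I-D_m)x .
\]
The first term has norm at most $\sqrt{2E(w)}\le\sqrt F$. By (\ref{proj}), the norms of the other two add up to at most
\[
2\|d_m-Dx\|+6p_m\le\sqrt{40e_m}\le\sqrt{80F}.
\]
Thus $Q(w)=E(w)+\|Dw\|^2\le100F$. Now $x=w+Dx$ and $y=w-Dx$, so (\ref{cover}) and (\ref{Dx}) give
\begin{gather}
\|\Pi_{>K}x\|^2+\|\Pi_{>K}y\|^2\le2\|\Pi_{>K}w\|^2+2\|Dx\|^2\le1020\,NF,\label{high}\\
\|x\|^2\le2\|w\|^2+2\|Dx\|^2\le\bigl(200(K+4)+20\bigr)\nu NF.\label{all}
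\end{gather}

3) \emph{The decrease of the norm.} For every $u$ we have $\|u\|^2-\|T_1u\|^2=4(\re u^*Du-\|Du\|^2)$. Apply (\ref{energy}) and (\ref{Dx}) to both $x$ and $y$, add, and use (\ref{high}):
\[
\|x\|^2-\|T_1^2x\|^2\ge4\Bigl(\frac7{16}-\frac{2080}{K-1}\Bigr)F\ge F .
\]
Together with (\ref{all}) and $N\le2(r+m)$, this proves the theorem.
\end{proof}

For $m=\lceil\LL\rceil$ we have $r\le2$ in both theorems, so $O(\nu\LL)$ iterations halve the error. For parallel HSS, a finer choice of parameters removes $\nu$ from the leading term and gives a constant that will turn out to be optimal.

\begin{theorem}\label{sharp}
Fix $\nu\ge1$ and let $\kappa\to\infty$. There are $m=(1+o(1))\LL$ shifts and weights, depending only on $\kappa$ in the scaling {\rm(\ref{norm})}, for which the parallel HSS method satisfies
\[
\rho(T_1)\le1-\frac{2-o(1)}{\LL}.
\]
This holds uniformly over all positive definite $A$, of any order, such that $S$ is $\nu$-subordinate and $H$ has condition number at most $\kappa$.
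\end{theorem}

\begin{proof}
Put $J=\lceil\LL\rceil$ and $\tau=\log J$. Let $m_0$ be the least positive integer with $\Lambda:=64^{2^{m_0}}\ge J^4$, so that $m_0=O(\log\log J)$. Define $u_0=\Lambda^2$ and $u_j=u_{j-1}^2/J^6$. Then $u_j=J^6(\Lambda^2/J^6)^{2^j}$ is increasing, and $u_J\ge\kappa$. We use the following shifts, with weights $\beta_k=r_k/N$, where $N$ is the sum of all masses $r_k$:
\[
\begin{array}{c|c|c}
\text{group}&\text{shifts}&\text{mass of each}\\ \hline
\mathrm{I}&\alpha_k=64^{2^{k-1}},\ 1\le k\le m_0&\tau\\
\mathrm{II}&\alpha_\circ=\Lambda&\sqrt J\\
\mathrm{III}&\alpha_j'=u_{j-1}/J^2,\ 1\le j\le J&1\\
\mathrm{IV}&\alpha_\infty=\Lambda\kappa&\sqrt J
\end{array}
\]
Quantities that belong to the last three groups carry the same marks as their shifts. Both $m$ and $N$ are $(1+o(1))J$, and all shifts outside group I are at least $\Lambda$.

Let $Dx=\mu x$ with $\|x\|=1$. Put
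\[
\eta=N(\re\mu-|\mu|^2)=\tfrac14N\bigl(1-|1-2\mu|^2\bigr).
\]
Since $1-2\mu$ is an arbitrary eigenvalue of $T_1$, it suffices to prove that $\eta\ge1-o(1)$. We may assume that $\eta\le1$. For an orthogonal projector $\Pi$, let
\begin{align*}
\phi_k(\Pi)&=\re x^*\Pi d_k-\|\Pi d_k\|^2+\|\Pi(d_k-\mu x)\|^2\\
&=\re\bigl[(1-2\bar\mu)\,x^*\Pi d_k\bigr]+|\mu|^2\|\Pi x\|^2 .
\end{align*}
Summing the second expression over all four groups gives
\begin{equation}\label{test}
\eta\,\|\Pi x\|^2=\sum_kr_k\phi_k(\Pi).
\end{equation}
For each shift, $d_k+v_k=x-z_k=(\alpha_kI+H)^{-1}(H+S)x$, and $\|(\alpha_kI+H)^{-1}S\|\le\|H^{1/2}(\alpha_kI+H)^{-1}\|\le1$. Hence
\begin{equation}\label{apriori}
\|d_k\|^2+\|v_k\|^2=\|x-z_k\|^2\le4 .
\end{equation}

1) \emph{The numbers $\mu$ and $q_\circ$ are small.} By (\ref{en1}) and (\ref{apriori}), $\phi_k(I)\ge e_k/2-2/\alpha_k$. Since $\sum_kr_k/\alpha_k\le\tau/63+N/\Lambda$, (\ref{test}) shows that
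\begin{equation}\label{diss}
\sum_kr_ke_k=O(\tau).
\end{equation}
With $\varepsilon=\tau^{1/2}J^{-1/4}$, both $e_\circ$ and $e_\infty$ are therefore $O(\varepsilon^2)$. Also $\|d_\infty\|\le\|A\|/\alpha_\infty\le2/\Lambda$. Consequently
\[
|\mu|\le\|d_\infty\|+\sqrt{e_\infty}=O(\varepsilon),\qquad q_\circ\le2e_\circ+2|\mu|^2=O(\varepsilon^2).
\]

2) \emph{The vector $x_+=\Pi_{>\Lambda}x$ is not small.} The shifts of group I are those of (\ref{ladder}) with $K=64$ and all $r_k$ replaced by $1$, and then $t_{m_0}=\Lambda$. With $\Sigma=\sum_{k\le m_0}q_k$, (\ref{cover}) thus gives
\[
\|\Pi_{>64}x\|^2\le5\Sigma+\|x_+\|^2,\qquad1-\|x_+\|^2\le68\,\nu\Sigma .
\]
By (\ref{en2}) and $\|d_k-\mu x\|^2\ge\frac12\|d_k\|^2-|\mu|^2$, the shifts of group I satisfy
\[
\phi_k(I)\ge\tfrac12q_k-|\mu|^2-\frac2{\alpha_k}\bigl(6\Sigma+\|x_+\|^2\bigr).
\]
The other groups contribute at least $-2N/\Lambda$ to (\ref{test}) with $\Pi=I$. Dividing by $\tau$, we obtain
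\[
\Bigl(\frac12-\frac{12}{63}\Bigr)\Sigma\le\frac2{63}\|x_+\|^2+m_0|\mu|^2+\frac{1+2N/\Lambda}\tau .
\]
So $\Sigma\le\|x_+\|^2+o(1)$, and therefore
\begin{equation}\label{mass}
\|x_+\|^2\ge\frac1{1+68\nu}-o(1).
\end{equation}

3) \emph{Lower bounds for $\phi_k(\Pi)$ with $\Pi=\Pi_{>\Lambda}$.} In group I we have $d_k=W_k(x-z_k)$, where $W_k=\alpha_k(\alpha_kI+S)^{-1}$. Here $\|W_k\|\le1$ and $\|W_k^*S\|\le\alpha_k\le\Lambda$. By (\ref{id}),
\[
x_+=\Pi z_\circ+\Pi d_\circ+Sd_\circ/\Lambda-\Pi_{\le\Lambda}v_\circ ,
\]
and so (\ref{band}) gives $\|W_k^*x_+\|\le p_\circ+3\|d_\circ\|=O(\varepsilon)$. By (\ref{apriori}), $x^*\Pi d_k=O(\varepsilon)$. The second expression for $\phi_k$ now shows that group I contributes $O(m_0\tau\varepsilon)=o(1)$ to (\ref{test}).

Outside group I, write
\[
\re x^*\Pi d_k-\|\Pi d_k\|^2=\re v_k^*\Pi d_k+\re z_k^*\Pi d_k .
\]
By (\ref{band}) and (\ref{apriori}), $\re v_k^*\Pi d_k=-\re v_k^*\Pi_{\le\Lambda}d_k\ge-4/\sqrt\Lambda$. Since $\alpha_kd_k=Hz_k+S(x-d_k)$ and $\|x-d_k\|\le3$, we also have
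\[
\alpha_k\re z_k^*\Pi d_k\ge\|H^{1/2}\Pi z_k\|^2-3\|H^{1/2}\Pi z_k\|\ge-\tfrac94 .
\]
Hence $\phi_k(\Pi)\ge\|\Pi(d_k-\mu x)\|^2-7/J^2$. With $\Pi_j=\Pi_{(u_{j-1},u_j]}$, we deduce from (\ref{test}) that
\begin{equation}\label{last}
\eta\|x_+\|^2\ge\sum_{j=1}^J\|\Pi_j(d_j'-\mu x)\|^2-o(1).
\end{equation}

4) \emph{Group III recovers $x_+$.} By (\ref{id}),
\[
\Pi_j(d_j'-\mu x)=(1-\mu)\Pi_jx-\Pi_j(z_j'+v_j').
\]
By (\ref{band}), $\|\Pi_jz_j'\|\le p_j'/J$ and $\|\Pi_jv_j'\|\le2/J$. In view of (\ref{diss}), this gives $\sum_j\|\Pi_j(z_j'+v_j')\|^2=o(1)$. Furthermore $\|\Pi_{(\Lambda,\Lambda^2]}x\|\le p_\circ+2\|d_\circ\|=o(1)$, so that $\sum_j\|\Pi_jx\|^2=\|x_+\|^2-o(1)$. Thus (\ref{last}) becomes $\eta\|x_+\|^2\ge\|x_+\|^2-o(1)$, and (\ref{mass}) gives $\eta\ge1-o(1)$. All error terms are bounded in terms of $\nu$ and $J$ alone, which proves the uniformity.
\end{proof}

\section{Optimality of the convergence rates}
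A single model problem shows that the preceding rates cannot be improved. Let $n$ be a multiple of $4$, and let $Z$ be the cyclic shift of order $n$. Central differences for $-u''+u'+u$ with period $1$ give
\[
A_n=I+n^2(2I-Z-Z^T)+\tfrac n2(Z-Z^T).
\]
On the $j$th Fourier vector, $H$ and $S$ have the eigenvalues $h_j$ and $\iu s_j$, where
\[
h_j=1+4n^2\sin^2(\pi j/n),\qquad s_j^2=(h_j-1)\cos^2(\pi j/n).
\]
So $S$ is $1$-subordinate, and $H$ has condition number $1+4n^2$.

\begin{theorem}\label{lower}
Apply the parallel HSS method to $A_n$, with any $m$, any shifts and weights, and any $\omega>0$. Put $\kappa=1+4n^2$ and $\rho=\rho(T_\omega)$. Then:
\begin{enumerate}
\item[\rm(i)] $1-\rho\le500\,\kappa^{-\tilde\theta_m}$;
\item[\rm(ii)] if $\omega=1$, then $1-\rho\le500\,\kappa^{-\theta_m}$;
\item[\rm(iii)] $1-\rho\le(2+o(1))/\LL$ as $n\to\infty$, uniformly in $m$ and in all parameters.
\end{enumerate}
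\end{theorem}

\begin{proof}
We may assume that $\rho<1$. The eigenvalues of $T_\omega$ are $\lambda_j=1-2\omega\sum_k\beta_k\delta_j(\alpha_k)$, where
\[
\delta_j(\alpha)=\frac{\alpha(h_j+\iu s_j)}{(\alpha+h_j)(\alpha+\iu s_j)},\qquad
\re\delta_j(\alpha)=\frac{\alpha(\alpha h_j+s_j^2)}{(\alpha+h_j)(\alpha^2+s_j^2)} .
\]
Put $\gamma_k=\omega\beta_k\kappa/(\alpha_k+\kappa)$ and $f_j(\alpha)=(1+\alpha/\kappa)\re\delta_j(\alpha)$. From $\lambda_{n/2}=1-2\sum_k\gamma_k>-1$ and $\re\lambda_j\le\rho$, we get
\begin{equation}\label{dual}
\sum_k\gamma_k<1,\qquad\sum_k\gamma_kf_j(\alpha_k)\ge\frac{1-\rho}2\quad\text{for all }j.
\end{equation}

1) \emph{Bounds for $f_j$.} Since $\re\delta_j(\alpha)\le(h_j+|s_j|/2)/(\alpha+h_j)$ and $s_j^2\le h_j\le\kappa$,
\begin{equation}\label{f1}
f_j(\alpha)\le\Bigl(1+\frac1{2\sqrt{h_j}}\Bigr)\min\Bigl\{1,\ \frac{h_j}\alpha+\frac{h_j}\kappa\Bigr\}.
\end{equation}
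Let $a$ be the point of $[1,\kappa]$ nearest to $\alpha$, and put
\[
g(a,h)=\min\{1,\ h/a,\ a^2/h\}.
\]
By (\ref{f1}), $f_j(\alpha)\le3\min\{1,h_j/a\}$. Now let $0\le j\le n/4$, so that $1+s_j^2\ge h_j/2$. If $\alpha\le\kappa$, then
\[
f_j(\alpha)\le2\Bigl(\frac{a^2}{a^2+s_j^2}+\frac a{h_j}\Bigr)\le\frac{6a^2}{h_j}.
\]
If $\alpha>\kappa$, then $a^2/h_j\ge1$. In both cases $f_j(\alpha)\le6g(a,h_j)$.

We have $h_0=1$, $h_1<41$, $h_{j+1}\le4h_j$ for $1\le j<n/4$, and $h_{n/4}>\kappa/2$. So for each $h\in[1,\kappa]$ there is an index $j(h)\le n/4$ with $h/41\le h_{j(h)}\le h$. For this index,
\begin{equation}\label{f2}
f_{j(h)}(\alpha)\le246\,g(a,h).
\end{equation}

2) \emph{Proof of {\rm(i)} and {\rm(ii)}.} Let $R=500/(1-\rho)$, and number the shifts so that the corresponding points satisfy $a_1\le\dots\le a_m$. By (\ref{dual}) and (\ref{f2}), every $h\in[1,\kappa]$ has $g(a_k,h)\ge1/R$ for some $k$. In other words, the intervals $[a_k/R,\,Ra_k^2]$ cover $[1,\kappa]$. They contain both endpoints and leave no gap, so
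\[
a_1\le R,\qquad a_{k+1}\le R^2a_k^2,\qquad\kappa\le Ra_m^2 .
\]
By induction $a_m\le R^{3\cdot2^{m-1}-2}$. Hence $\kappa\le R^{3(2^m-1)}$, which is (i). If $\omega=1$, then
\[
1-\rho\le1+\lambda_{n/2}=2\sum_k\frac{\beta_k\alpha_k}{\alpha_k+\kappa}\le\frac{2a_m}\kappa .
\]
Thus $\kappa\le Ra_m\le R^{3\cdot2^{m-1}-1}$, which is (ii).

3) \emph{Proof of {\rm(iii)}.} Note that $\LL>2$. Take the test points $w_l=\LL^{4\cdot2^l-3}$, $l\ge0$, that lie in $[1,\kappa]$. There are at least $\LL-\log_2(4\log_2\LL)=(1-o(1))\LL$ of them, and $w_{l+1}=\LL^3w_l^2$.

Fix a shift $\alpha$. At most one test point lies in $(a/\LL,\,\LL a^2)$. For that point, (\ref{f1}) gives $f_{j(w_l)}(\alpha)\le1+\frac12\sqrt{41/\LL}$. Comparison with two geometric series shows that the values $g(a,w_l)$ at the remaining points add up to at most $4/\LL$. By (\ref{f2}),
\[
\sum_lf_{j(w_l)}(\alpha)\le1+\tfrac12\sqrt{41/\LL}+984/\LL=1+o(1),
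\]
uniformly in $\alpha$. Summing (\ref{dual}) over the indices $j(w_l)$ proves (iii).
\end{proof}

We can now state the answer to our question. Let $\mathcal{A}(\kappa,\nu)$ consist of the positive definite matrices, of all orders, for which $H$ has condition number at most $\kappa$ and $S$ is $\nu$-subordinate. For the parallel HSS method with $m$ processors, put
\[
\rho_m=\sup_{A\in\mathcal{A}(\kappa,\nu)}\ \inf_{\alpha_k,\beta_k}\rho(T_1),\qquad
\tilde\rho_m=\sup_{A\in\mathcal{A}(\kappa,\nu)}\ \inf_{\alpha_k,\beta_k,\omega}\rho(T_\omega).
\]

\begin{corollary}\label{main}
There is an absolute constant $C$ such that, for all $\kappa\ge65$, $\nu\ge1$ and $m\ge1$,
\begin{align*}
C^{-1}(\kappa^{\theta_m}+\LL)&\le\frac1{1-\rho_m}\le C\nu\,(\kappa^{\theta_m}+\LL),\\
C^{-1}(\kappa^{\tilde\theta_m}+\LL)&\le\frac1{1-\tilde\rho_m}\le C\nu\,(\kappa^{\tilde\theta_m}+\LL).
\end{align*}
For fixed $\nu$ and $\kappa\to\infty$, both $\inf_m\rho_m$ and $\inf_m\tilde\rho_m$ equal
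\[
1-\frac{2+o(1)}{\log_2\log_2\kappa}.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{bgn}, \ref{relaxed}, \ref{plain} and \ref{sharp}. When $m>\lceil\LL\rceil$, we apply Theorems \ref{relaxed} and \ref{plain} with $\lceil\LL\rceil$ processors and give the others weight zero.

For the lower bounds, take the largest multiple $n$ of $4$ with $1+4n^2\le\kappa$. Then $A_n\in\mathcal{A}(\kappa,\nu)$ and $1+4n^2\ge\kappa/4$, and Theorem \ref{lower} applies. Since $1-\rho\le1$, part (iii) also gives $1-\rho=O(1/\LL)$ for all $\kappa\ge65$. It remains to note that the larger of two lower bounds is at least half their sum.
\end{proof}

\begin{remark}
Using the shifts in succession, without relaxation, cannot match this rate. Suppose that a product of $i$ HSS steps for $A_n$ has spectral radius at most $1/2$. Then $\prod_{k\le i}|\alpha_k-h_j|/(\alpha_k+h_j)\le1/2$ for every $j$, and hence
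\[
\sum_{k\le i}\min\{h_j/\alpha_k,\ \alpha_k/h_j\}\ge1/4 .
\]
Summing over $j=j(2^l)$, $0\le l\le\log_2\kappa$, gives $164\,i\ge\frac14\log_2\kappa$. This is the familiar logarithmic barrier of ADI theory \cite{Wa}. By Theorem \ref{plain}, the parallel method halves the error with $O((\log\log\kappa)^2)$ HSS steps, counted over all processors. Asymptotically it is therefore faster even on a serial machine.
\end{remark}

A $\nu$-subordinate $S$ satisfies the sector condition $\|H^{-1/2}SH^{-1/2}\|\le\sqrt\nu$. Our last result shows that a sector condition alone, however narrow the sector, allows no improvement of the exponent $1/2$.

\begin{theorem}\label{sector}
Let $0<\varepsilon\le1$, $\kappa\ge\varepsilon^{-2}$ and $\sigma=\varepsilon\sqrt\kappa$. The matrix
\[
A=\begin{bmatrix}1&\sigma\\-\sigma&\kappa\end{bmatrix}
\]
has $\|H^{-1/2}SH^{-1/2}\|=\varepsilon$. For every $m$, all shifts and weights, and every $\omega>0$, the parallel HSS method for $A$ satisfies $\rho(T_\omega)\ge1-32/(\varepsilon\sqrt\kappa)$.
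\end{theorem}

\begin{proof}
The value of the norm is immediate. By (\ref{T}), $D=\bigl[\begin{smallmatrix}g_1&-g_2\\ g_3&g_4\end{smallmatrix}\bigr]A$, where $(g_1,g_2,g_3,g_4)$ is the weighted average over the shifts of
\[
\frac\alpha{\alpha^2+\sigma^2}\Bigl(\frac\alpha{\alpha+1},\ \frac\sigma{\alpha+\kappa},\ \frac\sigma{\alpha+1},\ \frac\alpha{\alpha+\kappa}\Bigr).
\]
The trace of $D$ is $\chi=g_1+\sigma g_2+\sigma g_3+\kappa g_4>0$. Note that $1\le\sigma\le\sqrt\kappa$. A single shift $\alpha\le\sigma$ has $g_1\le g_3$ and $g_2\le2\sigma g_3/\kappa$. A single shift $\alpha>\sigma$ has $g_1\le2\kappa g_4/\sigma$ and $g_2\le g_4$. In both cases $g_1\le2\chi/\sigma$ and $g_2\le2\chi/\kappa$, and these linear inequalities survive averaging. Hence
\[
0<\det D=(\kappa+\sigma^2)(g_1g_4+g_2g_3)\le\frac{4\chi}\sigma(\kappa g_4+\sigma g_3)\le\frac{4\chi^2}\sigma .
\]
One eigenvalue of $D$ has modulus at least $\chi/2$, so the other one, $\mu$, has $|\mu|\le8\chi/\sigma$. If $\rho(T_\omega)<1$, then the trace $2-2\omega\chi$ of $T_\omega$ exceeds $-2$, so $\omega\chi<2$. It follows that $1-\rho(T_\omega)\le2\omega|\mu|\le32/\sigma$.
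\end{proof}

\section{Conclusions}
For matrices with a $\nu$-subordinate skew-Hermitian part and fixed $\nu$, we have determined the order of the optimal worst-case rate of the parallel HSS method for every number of processors, with and without relaxation. For an unrestricted number of processors we have also found the asymptotic constant. The upper bounds need no commutativity, and those of Theorems \ref{relaxed} and \ref{plain} allow a different subordinate PS splitting on each processor.

The results assume exact inner solves, and the numerical constants in Theorems \ref{relaxed} and \ref{plain} have not been optimized. The matrix in Theorem \ref{sector} has $\nu=\sigma^2$, so some dependence on $\nu$ is unavoidable in those two theorems. We have not determined its optimal form. Nor do our bounds give an acceleration for triangular splittings of diffusion operators, whose $S_k$ are in general not subordinate with a fixed $\nu$.

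\begin{thebibliography}{99}
\bibitem{BGLY} Z.-Z. Bai, G. H. Golub, L.-Z. Lu and J.-F. Yin, \emph{Block triangular and skew-Hermitian splitting methods for positive-definite linear systems}, SIAM J. Sci. Comput., 26 (2005), pp. 844--863.
\bibitem{BGN} Z.-Z. Bai, G. H. Golub and M. K. Ng, \emph{Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems}, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603--626.
\bibitem{BG} M. Benzi and G. H. Golub, \emph{A preconditioner for generalized saddle point problems}, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 20--41.
\bibitem{BGST} D. Bertaccini, G. H. Golub, S. Serra Capizzano and C. Tablino Possio, \emph{Preconditioned HSS methods for the solution of non-Hermitian positive definite linear systems and applications to the discrete convection-diffusion equation}, Numer. Math., 99 (2005), pp. 441--484.
\bibitem{DR} J. Douglas and H. H. Rachford, \emph{On the numerical solution of heat conduction problems in two and three space variables}, Trans. Amer. Math. Soc., 82 (1956), pp. 421--439.
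\bibitem{GH} C. Greif and Y. He, \emph{HSS(0): an improved Hermitian/skew-Hermitian splitting iteration}, arXiv:2109.13327, 2021.
\bibitem{MS} M. Masoudi and D. K. Salkuyeh, \emph{Positive semidefinite and positive semidefinite splitting iteration methods for solving nonsingular positive semidefinite systems}, arXiv:2503.02361, 2025.
\bibitem{OW} D. P. O'Leary and R. E. White, \emph{Multi-splittings of matrices and parallel solution of linear systems}, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630--640.
\bibitem{PR} D. W. Peaceman and H. H. Rachford, \emph{The numerical solution of parabolic and elliptic differential equations}, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28--41.
\bibitem{Wa} E. L. Wachspress, \emph{Iterative Solution of Elliptic Systems}, Prentice-Hall, Englewood Cliffs, NJ, 1966.
\bibitem{W66} O. B. Widlund, \emph{On the rate of convergence of an alternating direction implicit method in a noncommutative case}, Math. Comp., 20 (1966), pp. 500--515.
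\bibitem{W78} O. B. Widlund, \emph{A Lanczos method for a class of nonsymmetric systems of linear equations}, SIAM J. Numer. Anal., 15 (1978), pp. 801--812.
\bibitem{ZLZ} C.-Y. Zhang, S. Luo and Y. Zhu, \emph{On parallel multisplitting methods for non-Hermitian positive definite linear systems}, arXiv:1410.3197, 2014.
\end{thebibliography}

\end{document}
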